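# Multiple-Source Localization from Acoustic Energy Measurements: Exact Conditions for Generic Identifiability on Every Planar or Spatial Sensor Layout

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many sources a given network of energy sensors can localize. There are $N$ point sources with unknown positions and energies, $L$ sensors with known positions and gains, and a power-law decay factor $\alpha>0$. In the plane, exact readings determine almost every source configuration, among all configurations of at most $N$ sources, if and only if $L\ge 3N+1$ and the sensors are not all on one circle or line. In space, this holds if and only if $L\ge 4N+1$, the sensors are not all on one sphere or plane, and every circle or line misses at least $N+1$ of them. The conditions are valid for every layout, including regular grids, and for every known $\alpha$. Local identifiability is characterized in the same way. When $\alpha$ is unknown, and "almost every" refers to $\alpha$ as well, the sensor count rises by exactly one and the geometric conditions are unchanged. Under these conditions and with a compact prior set, the set-membership error at almost every configuration is at most proportional to the noise bound when that bound is small.

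## 1 Introduction

An acoustic energy sensor reports one number, the sum of the attenuated energies of all sources. Such sensors are cheap and need no precise synchronization, and many estimators have been designed for them. Sheng and Hu [2] studied maximum likelihood, and Meng, Xiao and Xie [3] gave an EM algorithm. For unknown-but-bounded noise, Meng et al. [1] enclosed each source in an ellipsoid and refined the ellipsoids iteratively. They also allowed the decay factor to be uncertain.

All these methods presuppose that the readings determine the sources. If a second configuration gives the same readings, a guaranteed bounding set must contain both, however small the noise is. For one source the question reduces to intersecting Apollonius spheres [4]. For several sources the readings are sums, and that reduction is not available.

The closest general result is Sontag's identification principle [5], recently extended by Alberti et al. [6]. If a whole analytic field determines $m$ unknowns, then $m+1$ randomly placed sensors almost surely identify a fixed parameter, and $2m+1$ identify all parameters. This gives no necessary condition, and it says nothing about a particular network such as a grid. Guarantees for explicitly described layouts are known when a sensor records more than one number, namely arrival times [8] or a temperature history [7]. There each sensor reveals the distances to the individual sources.

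For a fixed layout, counting equations is not enough. With a Gaussian attenuation profile, three sources observed on a $3\times3$ grid give nine equations in nine unknowns whose Jacobian is singular everywhere (Section 6). In geometric terms, one must exclude defective secant varieties, as Alexander and Hirschowitz [9] did for polynomials. Known general tools include the classification of weakly defective surfaces [10], tropical bounds [12], bounds for varieties with a large symmetry group [13], and matroids of secant varieties [14]. To our knowledge, the question has not been settled for the energy model.

This paper settles it for every layout in two and three dimensions. There are three contributions. First, for every known $\alpha>0$, we give necessary and sufficient conditions for almost every configuration to be locally identifiable, and to be globally identifiable (Theorem 1). Next, we do the same when $\alpha$ is one of the unknowns (Theorem 2). Finally, we deduce a linear error bound for set-membership localization at almost every configuration, for small noise and a compact prior set, which also allows outliers (Corollary 1). The results concern uniqueness and the order of the error. We do not give an algorithm or estimate the constants.

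Several ideas are borrowed. The passage from a nonsingular Hessian to uniqueness follows the theory of weak defectivity [10], [11]. Lemma 1 is a degeneration in the spirit of [12]. The parity argument for ambiguous solutions comes from rigidity theory [15], [16]. The unknown decay factor is treated with Ax's theorem [17] and a dimension count of the kind used in [18].

Section 2 states the problem. Section 3 studies the rank of the Jacobian. Sections 4 and 5 treat known and unknown decay factors. Section 6 gives the consequence for bounded noise and some examples, and Section 7 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Acoustic Energy Attenuation Model

Let $d=2$ or $3$, and let $\mathcal R=\{r_1,\dots,r_L\}\subset\mathbb R^d$ be a set of distinct sensor positions. Source $n$ has energy $s_n>0$ and position $\rho_n\notin\mathcal R$. After division by the known gains, the readings are

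$$y_l=\sum_{n=1}^N\frac{s_n}{\|\rho_n-r_l\|^{\alpha}}+\varepsilon_l,\qquad l=1,\dots,L. \tag{1}$$

Put $a=\alpha/2$, $q_l(\rho)=\|\rho-r_l\|^2$, $k_l=q_l^{-a}$ and $k=[k_1,\dots,k_L]^T$. The noise-free readings are $f=\sum_n s_nk(\rho_n)$. Define

$$T(\rho)=[k(\rho),\partial_1k(\rho),\dots,\partial_dk(\rho)],\qquad J=[T(\rho_1),\dots,T(\rho_N)].$$

Up to a scaling of its columns, $J$ is the Jacobian of $f$ with respect to the source parameters $x=(s_n,\rho_n)_{n\le N}$. For $c\in\mathbb R^L$ we write $u_c(\rho)=\sum_l c_lk_l(\rho)$. Thus $c^TJ=0$ means that $u_c$ and $\nabla u_c$ vanish at every source.

### 2.2 The Identifiability Problem

The unknown is $\theta=x$ if $\alpha$ is known. Otherwise it is $\theta=(\alpha,x)$, where $\alpha$ ranges over a nonempty open interval $\mathcal A\subseteq(0,\infty)$. In both cases $\theta$ ranges over a connected open set $\Theta\subset\mathbb R^m$ on which $f$ is real analytic. Here $m=N(d+1)$ or $m=N(d+1)+1$, respectively.

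A *ghost* of $\theta$ is a point $\theta'\in\Theta$ with $f(\theta')=f(\theta)$ that is neither $\theta$ nor a relabeling of its sources. The problem is

- *locally identifiable* if almost every $\theta$ is an isolated point of $f^{-1}(f(\theta))$;
- *globally identifiable* if almost every $\theta$ has no ghost.

"Almost every" refers to Lebesgue measure. The sources of a ghost may coincide, so global identifiability also excludes explanations with fewer than $N$ sources.

Call $\theta$ *regular* if the Jacobian of $f$ has rank $m$ there. A nonzero analytic function on a connected open set vanishes only on a null set. Together with the constant rank theorem, this shows that the problem is locally identifiable exactly when one regular point exists, and then almost every point is regular.

### 2.3 Circles, Spheres and Inversion

A *sphere* means a sphere or a hyperplane of $\mathbb R^d$, so for $d=2$ it is a circle or a line. For $d=3$, a *circle* means a circle or a line. For a finite set $S\subset\mathbb R^3$, define

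$$b(S)=\min\{|S\setminus C| : C\text{ is a circle}\}.$$

For $d=2$ we put $b(S)=\infty$, so that all lower bounds on $b$ hold automatically.

The inversion $\iota(\rho)=o+(\rho-o)/\|\rho-o\|^2$ preserves spheres and circles. It turns those through $o$ into hyperplanes and lines, and it satisfies

$$\|\iota(\rho)-\iota(r)\|=\frac{\|\rho-r\|}{\|\rho-o\|\,\|r-o\|}. \tag{2}$$

For fixed $\alpha$ and $o\notin\mathcal R$, inverting all sensors and sources therefore only rescales the gains and energies.

Row $l$ of $T(\rho)$ is $k_l(\rho)[1,\alpha p_l^T]$, where $\rho+p_l$ is the image of $r_l$ under the inversion centered at $\rho$. This gives two facts about the rows indexed by a set $S$ with $\rho\notin S$.

**(R1)** They have rank $d+1$ if and only if $S\cup\{\rho\}$ is not on a sphere.

**(R2)** They have rank at least $d$ if $|S|\ge d$ and $b(S\cup\{\rho\})\ge1$.

Here $\rho$ may be the position of a sensor outside $S$.

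## 3 The Rank of the Jacobian

In this section $\alpha>0$ is fixed and arbitrary. We build the Jacobian one source at a time.

Let $I\subseteq S\subseteq\mathcal R$ and $|I|=d$. For $d=3$, call $I$ *ordinary in $S$* if the circle through $I$ contains no other point of $S$. For $d=2$, every pair is called ordinary.

**Lemma 1.** *Let $A$ be any real matrix with $p$ columns and with rows indexed by $S$. Suppose that $I$ is ordinary in $S$, that $|S\setminus I|\ge p+1$, and that the rows of $A$ in $S\setminus I$ have rank $p$. Then $[A,T(\rho)]$, with rows in $S$, has rank $p+d+1$ for almost every $\rho$.*

**Proof.** See Appendix A.

**Remark 1.** The proof moves the source to a complex point at which exactly the $d$ responses indexed by $I$ are infinite. The matrix $A$ need not be generic. For example, add to the planar model an unknown background $A\gamma$, where $A$ is known and has $p$ independent columns. Applying Lemma 1 $N$ times shows that $(x,\gamma)$ is locally identifiable if and only if $L\ge3N+p$.

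A *chain* is a sequence $\mathcal R=S_N\supset S_{N-1}\supset\dots\supset S_1$ in which each $S_j\setminus S_{j-1}$ is ordinary in $S_j$. Thus $|S_1|=L-d(N-1)$. We use two conditions on the layout:

$$L\ge N(d+1),\qquad b(\mathcal R)\ge N; \tag{L}$$

$$L\ge N(d+1)+1,\qquad b(\mathcal R)\ge N+1,\qquad \mathcal R\text{ is not on a sphere}. \tag{G}$$

**Lemma 2.** *(a) Under (L), there is a chain with $b(S_1)\ge1$. (b) Under (G), there is a chain such that $S_1$ is not on a sphere.*

**Proof.** See Appendix B.

**Proposition 1.** *Fix a chain and a set $E\subset S_1$. Let $A$ have $p$ columns and rows indexed by $\mathcal R\setminus E$. Suppose that its rows in $S_1\setminus E$ have rank $p$, and that $L-|E|\ge p+(N-1)(d+1)$. Then $[A,T(\rho_2),\dots,T(\rho_N)]$, with rows in $\mathcal R\setminus E$, has full column rank for almost every $(\rho_2,\dots,\rho_N)$.*

**Proof.** See Appendix C.

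**Remark 2.** Proposition 1 allows the first source to sit on a sensor whose reading is discarded. This special position yields both the next result and the ghosts that make the sensor counts sharp.

**Proposition 2.** *Under (G), the following holds for all $(\rho_1,\dots,\rho_N)$ in a dense open set. For each $n$ there is a vector $c$ such that $c^TJ=0$ and the Hessian $\nabla^2u_c(\rho_n)$ is nonsingular.*

**Proof.** See Appendix C.

## 4 Identifiability When $\alpha$ Is Known

Global uniqueness is proved in two steps. The first shows that ghosts which occur with positive probability depend analytically on the true parameter. It applies whether or not $\alpha$ is known.

**Lemma 3.** *Suppose that the problem is locally but not globally identifiable. Then there is an analytic diffeomorphism $\psi:U\to U'$ between nonempty connected open sets of regular points such that $\psi(\theta)$ is a ghost of $\theta$ for every $\theta\in U$.*

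**Proof.** See Appendix D.

The second step shows that such a map must match the sources one by one. We allow two decay factors for later use, and we mark by a prime the quantities formed with $\alpha'$ and $x'$.

**Proposition 3.** *Assume (G), and fix $\alpha,\alpha'>0$. Let $x\mapsto x'$ be an analytic diffeomorphism between nonempty open sets such that $J$ has full column rank and*

$$\sum_n s_nk(\rho_n)=\sum_n s_n'k'(\rho_n'). \tag{3}$$

*Then, on a smaller open set and after relabeling, $s_nk(\rho_n)=s'_nk'(\rho'_n)$ for every $n$.*

**Proof.** See Appendix D.

**Theorem 1.** *Let $d\in\{2,3\}$ and $N\ge1$, let $\alpha>0$ be known, and let $\mathcal R$ be any layout.*

*(a) The problem is locally identifiable if and only if (L) holds.*

*(b) The problem is globally identifiable if and only if (G) holds.*

**Proof.** See Appendix E.

**Remark 3.** For a layout that is not on a sphere, the largest globally identifiable number of sources is

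$$\left\lfloor\frac{L-1}{3}\right\rfloor\ \ (d=2),\qquad \min\left\{\left\lfloor\frac{L-1}{4}\right\rfloor,\ b(\mathcal R)-1\right\}\ \ (d=3).$$

Up to this number, $N$ need not be known in advance. For almost every configuration it is the smallest number of sources that explains the exact readings.

## 5 Identifiability When $\alpha$ Is Unknown but Bounded

Now a ghost may have a different decay factor. The proof of Proposition 3 uses the fact that the column space of the Jacobian does not depend on the energies, and this fails once $\alpha$ is a variable. The next result reduces the problem to fixed decay factors.

**Proposition 4.** *Let $\alpha$ be unknown and $L\ge N(d+1)+2$. Let $\psi(\alpha,x)=(\alpha',x')$ be as in Lemma 3. Then there is a nonzero real polynomial $\Pi$ such that $\Pi(\alpha,\alpha')=0$ on $U$.*

**Proof.** See Appendix F.

**Theorem 2.** *Let $d\in\{2,3\}$ and $N\ge1$, let $\alpha\in\mathcal A$ be unknown, and let $\mathcal R$ be any layout.*

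*(a) The problem is locally identifiable if and only if (L) holds and $L\ge N(d+1)+1$.*

*(b) The problem is globally identifiable if and only if (G) holds and $L\ge N(d+1)+2$.*

**Proof.** See Appendix G.

**Remark 4.** The conditions do not depend on $\mathcal A$. An arbitrarily small uncertainty in $\alpha$ already costs one sensor, and $\mathcal A=(0,\infty)$ costs no more.

## 6 Bounded Noise and Examples

Suppose that $|\varepsilon_l|\le\epsilon$ at all but at most $B\ge0$ sensors, whose readings may be arbitrary. Fix a prior set in which the energies lie in a compact subinterval of $(0,\infty)$ and the positions lie in a closed ball. If $\alpha$ is unknown, it lies in a compact subinterval of $\mathcal A$. The *membership set* consists of the parameters in the prior set that fit at least $L-B$ readings to within $\epsilon$.

**Corollary 1.** *Suppose that $L\ge m+1+2B$, that $b(\mathcal R)\ge N+1+2B$, and that every sphere misses at least $2B+1$ sensors. For almost every true $\theta$ in the prior set there are constants $C,\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$, then for all admissible noises and outliers, every point of the membership set is within $C\epsilon$ of $\theta$, up to relabeling.*

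**Proof.** See Appendix H.

The following examples illustrate the results.

- **Grids.** The nine-sensor grid used in [1] globally identifies two sources, even if $\alpha$ is unknown. With three sources and known $\alpha$ it is locally identifiable, but a set of configurations of positive measure has ghosts. A $4\times4$ grid globally identifies five sources if $\alpha$ is known, and four if it is not.

- **The attenuation law matters.** Replace $k_l$ by $\exp(-\|\rho-r_l\|^2)$ on the grid $\{0,1,2\}^2$. Up to rescaling, the responses are the monomials $v^iw^j$ with $0\le i,j\le2$, where $(v,w)=(e^{2\rho^{(1)}},e^{2\rho^{(2)}})$. Any three sources lie on the zero set of a nonzero combination of $1,v,w,vw$. Its square gives a vector $c\ne0$ with $c^TJ=0$, so the $9\times9$ Jacobian is always singular.

- **A line array in space.** Put at least $3N$ sensors on a line, and let $\alpha$ be known. However many there are, global identifiability requires $N+1$ further sensors off the line. Any $N+1$ suffice, unless they all lie in one plane containing the line.

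- **The null set cannot be removed.** Equal sources at $(1,1),(-1,-1)$ and at $(1,-1),(-1,1)$ give the same readings along both coordinate axes (compare [8]). Thus no sensor count guarantees uniqueness of every configuration on every layout satisfying (G).

## 7 Conclusion

We have characterized local and global identifiability of almost every source configuration, for every layout of energy sensors in two or three dimensions, with a known or an unknown decay factor. Global identifiability needs one more sensor than there are unknowns. The only further obstructions are a sphere containing all the sensors and, in space, a circle that misses at most $N$ of them. Two questions are not addressed here: the size of the constant in Corollary 1, and uniqueness up to mirror images when all sensors lie on a sphere.

## Appendix A. Proof of Lemma 1

Delete rows outside $I$ until $|S|=p+d+1$, keeping rank $p$ on $S\setminus I$. The set $I$ remains ordinary. Number the sensors so that $I=\{r_1,\dots,r_d\}$.

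The space $V=\{c\in\mathbb R^S:c^TA=0\}$ has dimension $d+1$, and its vectors that vanish on $I$ form a line. Hence $V$ has a basis $c^0,\dots,c^d$ with $c^0_j=0$ and $c^i_j=\delta_{ij}$ for $1\le i,j\le d$. Put $u_i=u_{c^i}$. The square matrix $[A,T(\rho)]$ is nonsingular exactly when

$$W(\rho)=\det\,[u_i,\partial_1u_i,\dots,\partial_du_i]_{i=0,\dots,d}\ne0 .$$

It suffices to show that $W\not\equiv0$. Note that $u_0\not\equiv0$, since it is unbounded near any sensor at which $c^0$ is nonzero.

We may assume that $I$ is affinely independent. Otherwise $d=3$ and $I$ is collinear, and we invert at a point outside that line and outside $S$. By (2), this rescales the entries of $c$, multiplies all $u_c$ by a common positive function, and changes coordinates. None of these operations affects whether $W\equiv0$.

Choose Cartesian coordinates in which $r_1,\dots,r_d$ have last coordinate zero and a common norm $R>0$. Extend the polynomials $q_l$ to $\mathbb C^d$, and put $\rho^*=(0,\dots,0,\mathrm iR)$. Then

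$$q_l(\rho^*)=\|r_l\|^2-R^2-2\mathrm iR\,r_l^{(d)}.$$

Since $I$ is ordinary, this vanishes for $r_l\in S$ only if $r_l\in I$. The gradients $2(\rho^*-r_j)$, $j\le d$, are linearly independent, because a linear relation among them is an affine relation among the $r_j$. Thus $z_j=q_j$, $j\le d$, are holomorphic coordinates near $\rho^*$.

Suppose that $W\equiv0$. The functions $k_l$, $r_l\in S$, continue analytically along every path in the connected set $\{\rho\in\mathbb C^d:\prod_{r_l\in S} q_l(\rho)\ne0\}$, and the identity $W=0$ persists. Continue them to a point near $\rho^*$ at which all $z_j$ are positive. For small positive $z$ we obtain

$$u_0=h_0(z),\qquad u_j=\omega_jz_j^{-a}+h_j(z)\quad(j=1,\dots,d).$$

Here the $\omega_j$ are nonzero constants, the $h_i$ are holomorphic at $z=0$, and $h_0\not\equiv0$. The matrix with rows $[u_i,z_1\partial_{z_1}u_i,\dots,z_d\partial_{z_d}u_i]$ is singular.

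Let $H$ be the lowest nonzero homogeneous part of $h_0$, and let $\delta\ge0$ be its degree. Choose $v$ with positive entries and $H(v)\ne0$. Put $z=tv$, multiply row $0$ by $t^{-\delta}$ and the other rows by $t^a$, and let $t\downarrow0$. Since $a>0$, the rows tend to

$$[H,\ v_1\partial_1H,\dots,v_d\partial_dH](v)\qquad\text{and}\qquad \omega_jv_j^{-a}\,[1,\,-a\,e_j^T],$$

where $e_j$ is the $j$-th unit vector. Add $1/a$ times the sum of the last $d$ columns to the first. By Euler's identity, the determinant of the limit is

$$\Big(1+\frac{\delta}{a}\Big)H(v)\prod_{j=1}^d(-a\,\omega_jv_j^{-a})\ne0 .$$

This is a contradiction. $\Box$

## Appendix B. Proof of Lemma 2

For $d=2$, remove arbitrary pairs. In (b) we have $|S_1|\ge N+3\ge4$, so we can retain four points that are not on a sphere.

Let $d=3$. The Sylvester–Gallai theorem [19] states that a finite non-collinear subset of a Euclidean space has a line through exactly two of its points. Applying it after an inversion centered at a point of $S$ shows that every $S$ with $b(S)\ge1$ has an ordinary triple. Each part now follows by iterating one step, for $j=N,\dots,2$.

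**(a)** Let $|S|\ge4j$ and $b(S)\ge j$. We find an ordinary triple $I$ with $b(S\setminus I)\ge j-1$.

If $b(S)\ge j+2$, any ordinary triple works. Otherwise, let $C$ be a circle that misses exactly $b=b(S)\le j+1$ points. It contains $v\ge3j-1$ points of $S$. Fix $o\in S\setminus C$ and $r\in S\cap C$. Consider the $v-1$ circles through $o$, $r$ and a second point $r'\in S\cap C$. Each meets $C$ only in $r,r'$, and two of them share only $o,r$.

There are $b-1\le j<v-1$ other points off $C$, so one of these circles gives an ordinary triple $I=\{o,r,r'\}$. The circle $C$ misses $b-1\ge j-1$ points of $S\setminus I$. Every other circle misses at least $v-4\ge j-1$.

**(b)** Let $|S|\ge4j+1$ and $b(S)\ge j+1$, and let $S$ be on no sphere. We find an ordinary triple $I$ such that $b(S\setminus I)\ge j$ and $S\setminus I$ is on no sphere.

*Case 1: $b=b(S)\le j+2$.* Let $C$ miss exactly $b\ge3$ points. It contains $v\ge3j-1\ge5$ points. Every point off $C$ lies on a unique sphere containing $C$. Choose $o_1,o_2\in S\setminus C$ on different such spheres, and a third point $o\in S\setminus C$.

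Form the $v-1$ circles as in (a). They lie on the sphere through $C$ and $o$, so at least one of $o_1,o_2$ is on none of them. At most $b-2\le j<v-1$ of them therefore contain a fourth point of $S$, and we obtain an ordinary triple $I=\{o,r,r'\}$.

The set $S\setminus I$ contains $o_1,o_2$ and three points of $C$, so it is on no sphere. This implies $b(S\setminus I)\ge2$, which suffices for $j=2$. For $j\ge3$, we have $b(S\setminus I)\ge\min\{b-1,v-4\}\ge j$.

*Case 2: $b(S)\ge j+3$.* Removing any triple leaves $b\ge j$. Take an ordinary triple. We are done unless its removal leaves a subset of a sphere $\Sigma$. In that case put $S'=S\cap\Sigma$ and $O=S\setminus\Sigma$, so that $1\le|O|\le3$. It suffices to find an ordinary triple $I$ such that $O\not\subseteq I$ and $S'\setminus I$ is not on a circle. Indeed, $\Sigma$ is then the only sphere containing $S'\setminus I$.

If $|O|=1$, then $b(S')\ge4$. Any ordinary triple of $S'$ works, since its circle lies on $\Sigma$.

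If $|O|\ge2$, we have $|S'|\ge6$ and $b(S')\ge2$. Fix $o\in O$ and $r\in S'$. There are at least five choices of $r'\in S'\setminus\{r\}$, and the circle through $o,r,r'$ meets $\Sigma$ only in $r,r'$. At most two of these circles contain another point of $O$. At most one choice leaves $S'\setminus\{r,r'\}$ on a circle, since two such circles would share three points and would then contain all of $S'\setminus\{r\}$. A remaining choice gives $I=\{o,r,r'\}$. $\Box$

## Appendix C. Proofs of Propositions 1 and 2

**Proposition 1.** Suppose that $[A,T(\rho_2),\dots,T(\rho_{j-1})]$ has full column rank $p_j=p+(j-2)(d+1)$ on $S_{j-1}\setminus E$. For $j=2$ this is the hypothesis. For $j\le N$,

$$|S_{j-1}\setminus E|=L-|E|-d(N-j+1)\ge p_j+(N-j+1)\ge p_j+1 .$$

Lemma 1, with $S=S_j\setminus E$ and $I=S_j\setminus S_{j-1}$, supplies $\rho_j$. Induction gives one tuple with full rank, and analyticity gives almost all. $\Box$

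**Proposition 2.** By symmetry it suffices to treat $n=1$. Take a chain from Lemma 2(b), and number the sensors so that $r_1\in S_1$. By (R1), Proposition 1 applies with $E=\{r_1\}$ and $A=T(r_1)$. We obtain positions $\rho_2^*,\dots,\rho_N^*\notin\mathcal R$ and a set $S\subseteq\mathcal R\setminus\{r_1\}$ of $N(d+1)$ sensors on which $[T(r_1),T(\rho_2^*),\dots,T(\rho_N^*)]$ is nonsingular.

For arbitrary positions, let $c$ be the vector of signed maximal minors of the rows of $J$ in $S\cup\{r_1\}$, extended by zero. Then $c^TJ=0$, and $D=\det\nabla^2u_c(\rho_1)$ is analytic in the positions. It suffices to show that $D\not\equiv0$.

Put $\rho_1=r_1+te$ with $\|e\|=1$, and $\rho_n=\rho_n^*$ for $n\ge2$. As $t\downarrow0$, the rows of $J$ in $S$ form a matrix with bounded inverse, while row $1$ is $O(t^{-\alpha-1})$. Hence $c_1\ne0$ and $c_l/c_1=O(t^{-\alpha-1})$ for $r_l\in S$. The Hessians of these $k_l$ stay bounded, so

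$$c_1^{-1}\nabla^2u_c(\rho_1)=\alpha t^{-\alpha-2}\big((\alpha+2)ee^T-\mathrm{Id}\big)+O(t^{-\alpha-1}).$$

The matrix in parentheses has eigenvalues $\alpha+1$ and $-1$. Thus $D\ne0$ for small $t$. $\Box$

## Appendix D. Proofs of Lemma 3 and Proposition 3

**Lemma 3.** The non-regular points form a null set, so their image under $f$ has zero $m$-dimensional Hausdorff measure. Near a regular point, $f$ is bi-Lipschitz onto its image. Hence the regular points with a non-regular ghost form a null set. It follows that the regular points with a regular ghost do not form a null set.

Consider a regular $\theta$ with a regular ghost $\theta'$. Choose a coordinate projection $\pi:\mathbb R^L\to\mathbb R^m$ and a neighborhood $U'$ of $\theta'$ on which $\pi f$ is an analytic diffeomorphism. Choose a ball $U\ni\theta$ of regular points with $\pi f(U)\subseteq\pi f(U')$. Take both sets so small that $U'$ is disjoint from $U$ and all its relabelings. Put $\psi=(\pi f|_{U'})^{-1}\circ\pi f$ on $U$. The points of $U$ with a ghost in $U'$ are exactly the zeros of the analytic map $f\circ\psi-f$.

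Countably many products $U\times U'$ cover all such pairs $(\theta,\theta')$. For one of them the zero set has positive measure, so $f\circ\psi=f$ on $U$. Since $U$ consists of regular points, $\psi$ is a local diffeomorphism. Shrink $U$ and replace $U'$ by $\psi(U)$. $\Box$

**Proposition 3.** Shrink the open sets so that Proposition 2 holds throughout, and regard $x$ as a function of $x'=(s',\rho')$ on a product of balls. Differentiating (3) shows that $J$ and $J'$ have the same column space. This space does not depend on $s'$.

Fix a point and an index $n$, and take $c$ from Proposition 2. As $s'$ varies with $\rho'$ fixed, $c$ remains orthogonal to the columns of $J$. Hence $\nabla u_c(\rho_n(s',\rho'))=0$. The Hessian is nonsingular at the chosen point, so $\partial\rho_n/\partial s'=0$ there. Thus $\rho=(\rho_1,\dots,\rho_N)$ depends only on $\rho'$.

The Jacobian of $x'\mapsto x$ is now block triangular. Therefore $\rho'\mapsto\rho$ is a local diffeomorphism, and the matrix $t_{jn}=\partial s_n/\partial s_j'$ is invertible. Differentiating (3) with respect to $s'_j$ gives

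$$k'(\rho'_j)=\sum_n t_{jn}\,k(\rho_n). \tag{4}$$

The vectors $k(\rho_n)$ are independent, so both $\rho_j'$ and $t_{jn}$ are locally analytic functions of $\rho$ alone. Differentiating (4) with respect to $\rho_n$ gives, for all $i$ and $n$,

$$t_{jn}\,\partial_ik(\rho_n)\in\operatorname{span}\{k(\rho_1),\dots,k(\rho_N),\ \partial_1k'(\rho_j'),\dots,\partial_dk'(\rho'_j)\}.$$

This span has dimension at most $N+d$. If two entries in row $j$ of $(t_{jn})$ were nonzero, it would contain $N+2d$ independent columns of $J$. Hence $(t_{jn})$ has exactly one nonzero entry in each row and column. After shrinking and relabeling, it is diagonal. The claim follows from (3), (4) and the independence of the $k(\rho_n)$. $\Box$

## Appendix E. Proof of Theorem 1

**Part (a).** Assume (L), and take a chain from Lemma 2(a). Since $|S_1|\ge d+1$ and $b(S_1)\ge1$, at most one sphere contains $S_1$. Choose $\rho_1\notin\mathcal R$ off this sphere. By (R1), Proposition 1 applies with $E=\emptyset$ and $A=T(\rho_1)$. It gives a regular point.

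Conversely, a regular point requires $L\ge N(d+1)$. For $d=3$, let $C$ be any circle. After an inversion, $C$ is a line, and rotating one source about it does not change the readings on $C$. Hence $\operatorname{rank}J\le3N+|\mathcal R\setminus C|$ almost everywhere. This forces $b(\mathcal R)\ge N$.

**Sufficiency in (b).** Assume (G), and suppose that the problem is not globally identifiable. Lemma 3 and Proposition 3 give a point $x$ and a ghost $x'$ with $s_nk(\rho_n)=s_n'k(\rho_n')$ for all $n$. Every sensor then satisfies

$$\|r_l-\rho_n'\|=(s_n'/s_n)^{1/\alpha}\,\|r_l-\rho_n\|. \tag{5}$$

If $\rho'_n\ne\rho_n$, this is the equation of a sphere, contrary to (G). Thus $\rho_n'=\rho_n$ and $s_n'=s_n$ for all $n$, so $x'$ is not a ghost.

**Necessity in (b).** If (L) fails, almost every point has ghosts arbitrarily close to it. So assume that (L) holds and (G) fails. There are three cases.

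*(i) The sensors are on a sphere.* After an inversion they are on a hyperplane. Reflecting one source gives a ghost of almost every configuration.

*(ii) $d=3$ and $b(\mathcal R)=N$.* After an inversion, all but $N$ sensors are on a line. Rotate the sources independently about this line. Almost every $x$ is regular and has $N$ distinct orbits, which are circles avoiding the sensors and the center of inversion.

The readings on the line are constant under these rotations. The other readings define a smooth map from an $N$-torus to $\mathbb R^N$ whose differential at $x$ is nonsingular. This map is not onto, so every regular value has an even number of preimages [20]. If $x$ were the only preimage of its value, that value would be regular with one preimage. Hence $x$ has a ghost.

*(iii) $L=N(d+1)$.* We use the following lemma, which also holds for unknown $\alpha$.

**Lemma 4.** *Let $L=m$, and let the problem be locally identifiable. Let $\theta^*$ have positive energies, $\rho_1=r_1$, and distinct positions $\rho_2,\dots,\rho_N\notin\mathcal R$. Let $\tau$ be one coordinate of $\rho_1-r_1$. Suppose that the Jacobian of $g=(f_2,\dots,f_L)$ with respect to all unknowns except $\tau$ is nonsingular at $\theta^*$. Then the problem is not globally identifiable.*

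*Proof.* The map $g$ is analytic near $\theta^*$, and $(\tau,g)$ are local coordinates there. Work in a coordinate box so small that no two distinct points of it are relabelings of each other.

The function $h=1/f_1$ extends continuously to the box, and it vanishes exactly where $\rho_1=r_1$. With $g^*=g(\theta^*)$ and a small $\tau_0>0$, we have $h(0,g^*)=0<h(\pm\tau_0,g^*)$. Hence $h(\tau,g)<h(\pm\tau_0,g)$ for all $(\tau,g)$ near $(0,g^*)$.

Almost every such point is regular, so $h>0$ and $\partial_\tau h\ne0$ there. On one side of $\tau$, the function $h(\cdot,g)$ first falls below $h(\tau,g)$ and later exceeds it. It therefore takes this value again, and that point is a ghost. $\Box$

To apply the lemma, take a chain from Lemma 2(a), with $r_1\in S_1$. By (R2), $T(r_1)$ has $d$ columns, including $k(r_1)$, that are independent on $S_1\setminus\{r_1\}$. Let them form $A$, and let $\tau$ be the coordinate of the omitted derivative. Proposition 1 with $E=\{r_1\}$ provides $\theta^*$. $\Box$

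## Appendix F. Proof of Proposition 4

Write $\operatorname{td}$ for transcendence degree over $\mathbb R$ in the fraction field of the analytic functions on $U$. We use the following case of Ax's theorem [17, Theorem 3].

> *If analytic functions $\varphi_1,\dots,\varphi_p$ on a connected open set are linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{td}(\varphi_1,\dots,\varphi_p,e^{\varphi_1},\dots,e^{\varphi_p})$ is at least $p$ plus the generic rank of their Jacobian.*

Here $m=N(d+1)+1$ and $L\ge m+1$.

**Step 1: independent generators.** Put

$$\xi_{ln}=\log q_l(\rho_n),\qquad \sigma_n=\log s_n,\qquad \eta_{ln}=\sigma_n-a\,\xi_{ln},\qquad w_{ln}=e^{\eta_{ln}},$$

so that $f_l=\sum_n w_{ln}$.

The $2LN$ functions $\xi,\eta$ are linearly independent over $\mathbb R$ modulo constants. Indeed, a relation on $U$ extends to $\Theta$. The $\xi_{ln}$ are independent modulo constants because only $\xi_{ln}$ is unbounded as $\rho_n\to r_l$. Differentiating a relation with respect to $a$ then shows that the coefficients of $\eta$ vanish, and so do those of $\xi$.

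The Jacobian of $\eta$ has rank $m$, because that of $f$ does. The field $F=\mathbb R(\xi,\sigma,a,\rho,w)$ contains $\xi,\eta$ and their exponentials, so Ax's theorem gives $\operatorname{td}F\ge2LN+m$. This is the number of listed generators. Hence *these generators are algebraically independent*. Since $\psi$ is a diffeomorphism, the same holds for the field $F'$ formed from the primed quantities, regarded as functions on $U$.

**Step 2: the common part.** Work modulo constants, and intersect the $\mathbb Q$-span of $\xi,\eta$ with that of $\xi',\eta'$. Let $K$ be the dimension of the intersection. It has a basis $\zeta=(\zeta_1,\dots,\zeta_K)^T$ of the form

$$\zeta=P\xi+Q\eta=P'\xi'+Q'\eta'+\gamma,$$

where $\gamma\in\mathbb R^K$ and the integer matrices $[P,Q]$ and $[P',Q']$ have rank $K$.

Among $\xi,\eta,\xi',\eta'$ there are $4LN-K$ functions, including $\xi,\eta$, that are independent over $\mathbb Q$ modulo constants. Ax's theorem gives $\operatorname{td}(FF')\ge4LN-K+m$. The components of $\zeta$, $e^\zeta$ and $f$ belong to both $F$ and $F'$. Therefore

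$$\operatorname{td}(\zeta,e^\zeta,f)\le\operatorname{td}F+\operatorname{td}F'-\operatorname{td}(FF')\le K+m .$$

Now $\zeta$ lies in $\mathbb R(\xi,\sigma,a)$, while $e^\zeta$ and $f$ lie in $\mathbb R(\rho,w)$. By Step 1, the left side equals $\operatorname{td}(\zeta)+\operatorname{td}(e^\zeta,f)$, and $\operatorname{td}(f)=L$. With $\nu=K-\operatorname{td}(\zeta)$, we obtain

$$\nu\ge\operatorname{td}(e^\zeta,f)-m\ge L-m\ge1. \tag{6}$$

We claim that $\nu\ge2$. If $\nu=1$, then (6) shows that each $e^{\zeta_i}$ is algebraic over $\mathbb R(f)\subseteq\mathbb R(w)$. But $e^{\zeta_i}$ is a Laurent monomial in $w$ times the rational function $e^{(P\xi)_i}$ of $\rho$. By Step 1, that rational function must be constant, so $P=0$. The $\eta_{ln}$ are algebraically independent and $Q$ has rank $K$. Hence $\zeta=Q\eta$ has transcendence degree $K$, contradicting (6).

**Step 3: linear relations.** Write $\zeta=(P-aQ)\xi+Z\sigma$ with a constant matrix $Z$. Let $M(t)$ be the left null space of $[P-tQ,\,Z]$, and define $M'(t')$ in the same way from the primed expression. By Step 1, the transcendence degree of $\zeta$ over $\mathbb R(a)$ is $K-\dim M(a)$. In particular, $\dim M(a)\ge\nu>0$.

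A nonzero polynomial vector $\sum_j\lambda_ja^j\in M(a)$ gives $\sum_j(\lambda_j\zeta)a^j=0$. This equation is nontrivial because the $\zeta_i$ are linearly independent over $\mathbb R$. Thus $a$ is algebraic over $\mathbb R(\zeta)$, and $\dim M(a)=\nu+1$. The same argument, applied to $\zeta-\gamma$, shows that $a'$ is algebraic over $\mathbb R(\zeta)$ and $\dim M'(a')=\nu+1$.

Suppose that $a$ and $a'$ are algebraically independent. Then $\zeta$ has transcendence degree $K-\nu-2$ over $\mathbb R(a,a')$. Over this field, every $\lambda\in M(a)+M'(a')$ satisfies $\lambda\zeta\in\mathbb R(a,a')$. Hence this sum has dimension at most $\nu+2$, and

$$\dim\big(M(a)\cap M'(a')\big)\ge\nu .$$

This says that certain minors vanish as polynomials in $a,a'$. So $\dim(M(t)\cap M'(t'))\ge\nu$ for all real $t,t'$.

Choose a real $t'$ with $\dim M'(t')=\nu+1$. Since $[P,Q]$ has rank $K$, we have $M(0)\cap M(1)=\{0\}$. Thus $M'(t')$ contains two subspaces of dimension $\nu$ with zero intersection, and $2\nu\le\nu+1$. This contradicts $\nu\ge2$. Therefore $a$ and $a'$ are algebraically dependent. $\Box$

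## Appendix G. Proof of Theorem 2

Up to column scaling, the Jacobian is $[J,\sum_n s_n\partial_\alpha k(\rho_n)]$, where $\partial_\alpha k_l=-\tfrac12k_l\log q_l$.

**Part (a).** Necessity follows from Theorem 1(a) and $L\ge m$. For sufficiency, fix $\alpha$ and take a chain from Lemma 2(a). Now $|S_1|\ge d+2$. Choose $d+2$ points of $S_1$ on which $T(\rho)$ has rank $d+1$ for almost every $\rho$.

Restrict $A=[T(\rho),\partial_\alpha k(\rho)]$ to these rows, and divide row $l$ by $k_l$. The determinant has the form $\sum_l\Delta_l(\rho)\log q_l(\rho)$, with rational functions $\Delta_l$ that are not all zero. It does not vanish identically, since otherwise some $\log q_l$ would be a quotient of analytic functions near $r_l$.

Choose $\rho_1$ at which this determinant is nonzero, and apply Proposition 1 with $E=\emptyset$. Taking $s_1=1$ and small $s_2,\dots,s_N>0$ gives a regular point.

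**Sufficiency in (b).** Suppose that the problem is not globally identifiable, and take $\psi$ from Lemma 3 and $\Pi$ from Proposition 4. Fix a value of $\alpha$ that occurs in $U$ and for which $\Pi(\alpha,\cdot)\not\equiv0$. Then $\alpha'$ is locally constant in $x$. Near a point of this slice, $x\mapsto x'$ is a diffeomorphism, because $J$ has full column rank.

Proposition 3 gives $s_nk(\rho_n)=s'_nk'(\rho'_n)$ on an open set. With $\beta=\alpha/\alpha'$, the vectors $(q_l(\rho_1'))_l$ and $(q_l(\rho_1)^\beta)_l$ are therefore proportional.

Since $L>d+2$, there is a vector $\lambda\ne0$ with $\sum_l\lambda_l(1,r_l,\|r_l\|^2)=0$, so that $\sum_l\lambda_lq_l\equiv0$. Hence $\sum_l\lambda_lq_l^\beta$ vanishes on an open set, and so everywhere. If $\lambda_l\ne0$, it follows that $\|\rho-r_l\|^{2\beta}$ is smooth at $r_l$. Thus $\beta$ is an integer. By symmetry, so is $1/\beta$. Hence $\alpha'=\alpha$, and (5) gives the same contradiction as before.

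**Necessity in (b).** If (G) fails, Theorem 1(b) gives, for every $\alpha$, a set of configurations with ghosts that is not null. By Fubini's theorem, the problem is not globally identifiable.

It remains to treat the case in which (G) holds and $L=N(d+1)+1=m$. By (a), the problem is locally identifiable. Take a chain from Lemma 2(b). The set $S_1$ has at least $d+2$ points, so their mutual distances are not all equal. Hence some sensor of $S_1$, say $r_1$, is not equidistant from the others in $S_1$.

The columns $k(r_1)$ and $\partial_\alpha k(r_1)$ are then independent on $S_1\setminus\{r_1\}$. By (R1), we can add $d-1$ derivative columns of $T(r_1)$ to obtain a matrix $A$ of rank $d+1$ on these rows. Apply Proposition 1 with $E=\{r_1\}$, and take $s_1=1$ and small $s_2,\dots,s_N>0$. This gives a point $\theta^*$ as in Lemma 4, which completes the proof. $\Box$

## Appendix H. Proof of Corollary 1

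By Theorems 1 and 2, every sub-network of $L-2B$ sensors is globally identifiable. There are finitely many sub-networks, so almost every $\theta$ is regular and has no ghost for each of them. Fix such a $\theta$.

Any $\theta'$ in the membership set satisfies $|f_l(\theta')-f_l(\theta)|\le2\epsilon$ on some sub-network. For $\epsilon\le1$, these inequalities keep the sources of $\theta'$ away from the sensors of that sub-network, because the energies are bounded below. Thus $\theta'$ lies in a fixed compact subset of the parameter set of the sub-network.

Since $\theta$ has no ghost, compactness shows that all such $\theta'$ approach $\theta$ uniformly, up to relabeling, as $\epsilon\to0$. Near the regular point $\theta$, the readings of the sub-network have a Lipschitz inverse on their image. This gives the bound $C\epsilon$. $\Box$

## References

[1] F. Meng, X. Shen, Z. Wang, H. Liu, J. Wang, Y. Zhu and P. K. Varshney. Multiple-source ellipsoidal localization using acoustic energy measurements. arXiv:1911.07180, 2019.

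[2] X. Sheng and Y.-H. Hu. Maximum likelihood multiple-source localization using acoustic energy measurements with wireless sensor networks. *IEEE Trans. Signal Process.* 53, 2005.

[3] W. Meng, W. Xiao and L. Xie. An efficient EM algorithm for energy-based multisource localization in wireless sensor networks. *IEEE Trans. Instrum. Meas.* 60, 2011.

[4] D. Li and Y.-H. Hu. Energy-based collaborative source localization using acoustic microsensor array. *EURASIP J. Appl. Signal Process.*, 2003.

[5] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.

[6] G. S. Alberti, D. Poletti, S. Sanna and M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324, 2026.

[7] B. Jin and Z. Zhou. On the unique identification of finitely many radial heat sources. arXiv:2611.30686, 2026.

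[8] O. Chernoyarov, S. Dachian, C. Farinetto and Yu. Kutoyants. Localization of two radioactive sources on the plane. arXiv:2211.08766, 2022.

[9] J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.* 4, 1995.

[10] L. Chiantini and C. Ciliberto. Weakly defective varieties. *Trans. Amer. Math. Soc.* 354, 2002.

[11] L. Chiantini, G. Ottaviani and N. Vannieuwenhoven. An algorithm for generic and low-rank specific identifiability of complex tensors. *SIAM J. Matrix Anal. Appl.* 35, 2014.

[12] J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212, 2008.

[13] A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.

[14] F. Mohammadi, J. Sidman and L. Theran. Terracini matroids: algebraic matroids of secants and embedded joins. arXiv:2511.03389, 2025.

[15] B. Hendrickson. Conditions for unique graph realizations. *SIAM J. Comput.* 21, 1992.

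[16] S. J. Gortler, A. D. Healy and D. P. Thurston. Characterizing generic global rigidity. *Amer. J. Math.* 132, 2010.

[17] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

[18] B. Zilber. Exponential sums equations and the Schanuel conjecture. *J. London Math. Soc.* 65, 2002.

[19] P. Borwein and W. O. J. Moser. A survey of Sylvester's problem and its generalizations. *Aequationes Math.* 40, 1990.

[20] J. Milnor. *Topology from the Differentiable Viewpoint.* University Press of Virginia, 1965.
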